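# Learning-based Mechanism Design: Sharp Rates for Utility Maximization with Approximate Convex Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Truthful mechanisms can be written as menus with convex prices, and PFM-Net learns these prices with a network. Its expressiveness theorem says that a universal approximator loses no platform utility, provided that prices are strongly convex and the prior has a density. It gives no rate. We remove both assumptions and determine the worst-case loss when prices and player choices are accurate to within $\delta$. For Lipschitz platform valuations that are additive across players, and arbitrary priors, the loss is of order $(\delta\log(1/\delta))^{1/4}$. It is of order $\delta^{1/3}$ if the valuation is also concave in the allocation. Under a bounded density it is of order $\delta^{1/2}$, without additivity or concavity. Each rate has a matching lower bound. We also determine the necessary network size, for one player and concave valuations, to within $1/2$ in the exponent.

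## 1 Introduction

A platform that learns a mechanism never obtains exactly the prices it wants, and players' choices are computed only approximately. It is therefore important to know how much utility these errors cost.

The PFM-Net paper [PFM] identifies truthful mechanisms with convex pricing rules (its Theorem 3.5). It then shows that approximating such rules preserves the platform's maximum expected utility (its Theorem 5.4). Three kinds of argument bear on this second step. **Continuity-based arguments**, as in [PFM], show that choices move little when prices move little. **Discount-based arguments** (Balcan et al., 2008; Madarász & Prat, 2017; Hart & Nisan, 2019) return a share of the profit to the player and lose $O(\sqrt\delta)$. **Gradient-based arguments** (Park & Kim, 2026) approximate a convex function together with its gradient.

Each has a restriction. The first needs strongly convex prices, which excludes even posted prices; the authors of [PFM] conjecture that this condition is unnecessary. The second needs the platform's payoff from an outcome to be independent of the player's type, which fails for welfare, insurance and lending. The third controls errors only in Lebesgue measure.

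**Contributions** We prove the conjecture and replace the qualitative theorem by sharp rates that hold for every prior (Theorems 3.1–3.3). For the type-dependent objectives allowed in [PFM], the familiar square-root rate is false. The right exponents are $1/4$ and, with concavity, $1/3$. The slower rate also affects actual networks: their size must grow roughly like $\varepsilon^{-3m/2}$ with $m$ items, whereas $\varepsilon^{-m}$ suffices under a bounded density (Theorem 5.2). Appendix A discusses further related work, and Appendices B and C contain the proofs.

## 2 Problem Setting

**The model** We use the model of [PFM], with $n$ players and $m$ items. The type sets $\mathcal T_i$ and allocation sets $\mathcal X_i\ni0$ are compact convex subsets of the Euclidean ball of radius $R$ about the origin of $\mathbb R^m$. Each $\mathcal X_i$ contains some ball of radius $r>0$. The type profile $t$ has an arbitrary, possibly correlated, prior $\mathcal F$.

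**Quasi-linear utilities** Player $i$ receives $\langle t_i,x_i\rangle+c_i(x_i)-p_i$. The platform receives $v_0(x;t)+\gamma\sum_ip_i$, where $\gamma\ge0$. Put $q_i=p_i-c_i(x_i)$ and $g=v_0+\gamma\sum_ic_i$. The utilities become
$$\langle t_i,x_i\rangle-q_i\qquad\text{and}\qquad g(x;t)+\gamma\sum_iq_i .$$
The function $g$ is always continuous. We call it *separable* if $g=\sum_ig_i(x_i;t)$, in which case Lipschitz and concavity assumptions refer to each $g_i$. Separability is automatic for one player. It also holds for every combination of revenue and welfare.

**Truthful mechanisms** Let $\mathrm{OPT}$ be the supremum of the platform's expected utility over Borel mechanisms $(x,q)$ that are dominant-strategy incentive compatible (IC) and individually rational (IR). A player's truthful utility $u_i(t)$ is $R$-Lipschitz in $t_i$. Adding $\min_{t_i}u_i(t)$ to $q_i$ preserves truthfulness and does not hurt the platform. We therefore assume that this minimum is zero, so that $|q_i|\le3R^2$.

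**Pricing rules** A *pricing rule* $f$ consists of bounded functions $f_i(x_i;t_{-i})$ that are convex and continuous in $x_i$, Borel in $t_{-i}$, and satisfy $f_i(0;t_{-i})\le0$. Player $i$ faces the price $c_i+f_i$. As in the architecture of [PFM], her price does not depend on her own report.

Let $\mathrm{reg}_i(y;t)$ be the utility she forgoes by choosing $y$. Her *$\eta$-responses* form the set $B_\eta(f_i;t)=\{y\in\mathcal X_i:\mathrm{reg}_i(y;t)\le\eta\}$.

**Definition 2.1** (Expected utilities). Put
$$\overline U(f)=\mathbb E\max_{y_i\in B_0(f_i;t)}\Big[g(y;t)+\gamma\sum_if_i(y_i;t_{-i})\Big],\qquad 
\underline U_\eta(f)=\mathbb E\min_{y_i\in B_\eta(f_i;t)}\Big[g(y;t)+\gamma\sum_if_i(y_i;t_{-i})\Big].$$
For a class $\mathcal M$ of pricing rules, let $\mathrm{MEU}(\mathcal M)=\sup_{\mathcal M}\overline U$ and $\mathrm{MEU}_\eta(\mathcal M)=\sup_{\mathcal M}\underline U_\eta$.

The quantity $\mathrm{MEU}$ is the one studied in [PFM]. The quantity $\mathrm{MEU}_\eta$ lets players err by $\eta$ in the way that is worst for the platform. By the measurable maximum theorem, the integrands are measurable and the optimizers have Borel selections. Hence $\mathrm{MEU}_\eta\le\mathrm{MEU}\le\mathrm{OPT}$.

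**Definition 2.2** (Dense classes). A pricing rule is *regular* if each $f_i$ is jointly continuous, $2R$-Lipschitz in $x_i$, and zero at $x_i=0$. A class is *$\delta$-dense* if every regular rule is within $L_\infty$ distance $\delta$ of one of its members.

Max-of-affine (MoA), log-sum-exp and GroupMax networks of unrestricted size are $\delta$-dense for every $\delta>0$ (Kim & Kim, 2022; [PFM, Proposition 5.1]).

**Constants** The positive constants $C,c$ may depend on $n,m,R,r,\gamma$, the Lipschitz constant of $g$, and a density bound when one is assumed. They depend on nothing else about $g$ or $\mathcal F$.

## 3 Characterization of the Utility Loss

We first bound the loss of any dense class against the best truthful mechanism.

**Theorem 3.1** (Main theorem). *Let $g$ be Lipschitz, let $0<\delta\le c$, and let $\mathcal M$ be $\delta$-dense. Then*
$$\mathrm{OPT}-\mathrm{MEU}_\delta(\mathcal M)\le C\rho(\delta)$$
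*in each of the following cases.*

- *(a) $g$ is separable, $\mathcal F$ is arbitrary, and $\rho(\delta)=(\delta\log(1/\delta))^{1/4}$.*
- *(b) $g$ is separable and concave in $x$, $\mathcal F$ is arbitrary, and $\rho(\delta)=\delta^{1/3}$.*
- *(c) $\mathcal F$ has a bounded density, and $\rho(\delta)=\delta^{1/2}$.*

None of these rates can be improved, and separability cannot be dropped from (a) or (b).

**Theorem 3.2** (Optimality). *Let $\delta$ be sufficiently small.*

1. *Let $m\ge2$. Each case of Theorem 3.1 has a one-player instance and a $\delta$-dense class with $\mathrm{OPT}-\mathrm{MEU}_\delta\ge c\rho(\delta)$. The parameters of the instance, and hence $c$, depend only on $m$.*
2. *With $\mathrm{MEU}$ in place of $\mathrm{MEU}_\delta$, the same holds with the bounds $c\delta^{1/4}$, $c\delta^{1/3}$ and $c\delta^{1/2}$. In parts 1 and 2, the prior can be chosen to have a density.*
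3. *There is a two-player instance with a fixed Lipschitz, concave, non-separable $g$, and a $\delta$-dense class, such that $\mathrm{OPT}-\mathrm{MEU}\ge(1-\delta)/6$.*

The classes that lose $c\delta^{1/4}$ in part 2 and a constant in part 3 consist of rules that are strongly convex with modulus of order $\delta$. So these bounds also measure the cost of imposing strong convexity.

Although part 3 rules out a uniform rate, the loss always vanishes for a fixed instance.

**Theorem 3.3** (No loss in the limit). *Let $g$ be merely continuous.*

1. *Suppose that $\mathcal F$ has a density and that $\mathcal M^1\subseteq\mathcal M$ is $L_\infty$-dense in $\mathcal M$. Then $\mathrm{MEU}(\mathcal M^1)=\mathrm{MEU}(\mathcal M)$.*
2. *For every $\mathcal F$, if $\mathcal M$ is $\delta$-dense for all $\delta>0$, then $\sup_{\eta>0}\mathrm{MEU}_\eta(\mathcal M)=\mathrm{OPT}$.*

Part 1 is Theorem 5.4 of [PFM], for pricing rules as defined above, without strong convexity.

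## 4 Methodology

The main work concerns one player, so we drop the index $i$. For all upper bounds, we rescale so that $R=1$, $\gamma\le1$, and the Lipschitz constant is at most $1$.

**Mechanism representation** Fix a truthful mechanism $(x,q)$, and let $w(s)=g(x(s);s)+\gamma q(s)$ be the platform's utility at type $s$. Let $a$ be the center of a ball of radius $r$ in $\mathcal X$. Given $0<\varepsilon\le1$ and a bounded discount $d\ge0$, create one menu entry for each type $s$:
$$y_s=(1-\varepsilon)x(s)+\varepsilon(a+rs)\in\mathcal X,\qquad q_s=(1-\varepsilon)q(s)+\tfrac{\varepsilon r}{2}|s|^2-2\varepsilon-d(s).\tag{1}$$
Write $V_s(t)=\langle t,y_s\rangle-q_s$. By IR and IC,
$$V_t(t)\ge\varepsilon,\qquad V_t(t)-V_s(t)\ge\tfrac{\varepsilon r}{2}|s-t|^2+d(t)-d(s).\tag{2}$$

**Choosing the discount** We take
$$d(s)=\varepsilon^2\big(w(s)-\inf w\big)+\xi(s),\qquad 0\le\xi\le\varepsilon^3.\tag{3}$$
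The first term steers a player towards entries with large $w(s)$. However, $w(s)$ is the entry's value when type $s$ buys it. The quadratic term in (2) keeps $s$ close enough to the buyer's true type.

**Avoiding mixtures** A convex price also offers every mixture of the entries. If $g$ is not concave, a mixture of good entries can be bad. We choose $\xi$ at random so that distant entries are rarely close to a tie.

**Proposition 4.1.** *Let $0<\eta\le\varepsilon/4$.*

1. *If $g$ is concave in $x$, some regular $f$ satisfies*
$$g(y;t)+\gamma f(y)\ge w(t)-C(\varepsilon+\eta/\varepsilon^2)\quad\text{for all }t\in\mathcal T\text{ and }y\in B_\eta(f;t).$$
2. *Without concavity, for every prior some regular $f$ satisfies*
$$\underline U_\eta(f)\ge\mathbb Ew-C\big(\varepsilon+\eta\log(1/\eta)/\varepsilon^3\big).$$

Part 1 holds type by type and needs no prior. It is a robust form of the representation in [PFM, Theorem 3.5].

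## 5 Efficiency of Convex Networks

Theorem 3.2 concerns the worst dense class. We now ask how large the best network must be.

**Definition 5.1** (Convex network). A *convex network* is a sequence of units
$$z_j(x)=\max_b\Big(a_{jb}(x)+\sum_{k<j}w_{jbk}z_k(x)\Big),$$
with $a_{jb}$ affine and $w_{jbk}\ge0$. Its output is the last unit. Its *size* is the number of branches $(j,b)$ plus the number of nonzero weights $w_{jbk}$.

This covers MoA, GroupMax, and input convex networks with ReLU or leaky ReLU activations, with any depth and any real parameters.

**Theorem 5.2.** *Consider one player, $m\ge2$ items, and Lipschitz valuations $g$ that are concave in $x$. Let $\varepsilon$ be sufficiently small.*

1. *For every prior, some MoA pricing rule with at most $C\varepsilon^{-(3m-1)/2}\log(1/\varepsilon)$ pieces has $\underline U_0\ge\mathrm{OPT}-\varepsilon$.*
2. *For some instance, with parameters depending only on $m$, every convex network with $\overline U\ge\mathrm{OPT}-\varepsilon$ has size at least $c\,\varepsilon^{-(3m-2)/2}/\log(1/\varepsilon)$.*

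Under a bounded density, $O(\varepsilon^{-m})$ pieces suffice (Appendix C.5). General priors therefore need polynomially larger networks for every $m\ge3$.

# Appendix

## A Further Related Works

**Discounts and menu size** The first term of (3) is the profit-sharing discount, or "nudge", usually attributed to Nisan (Balcan et al., 2008; Hart & Nisan, 2019) and developed for screening by Madarász & Prat (2017). The quadratic term in (1) is the standard device of mixing in a quadratic scoring rule. Hart & Nisan (2019) and Gonczarowski (2018) bound menu size for the revenue objective.

**Convex pricing** Hart & Nisan (2026) study extensions of a menu to convex prices, of which Lemma B.1 uses a Lipschitz variant. Ma et al. (2025) also give an expressiveness guarantee for learned convex prices. We could not compare its statement with Theorem 3.3, and we claim novelty for the rates and size bounds rather than for that qualitative theorem. Park & Kim (2026) prove the rate $K^{-1/m}$ for Sobolev approximation by $K$ affine pieces, which corresponds to the bounded-density regime.

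**Borrowed techniques** The random discount applies the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006) at every binary scale. Lemma B.4 is the net argument of Dudley (1974) and Bronshtein & Ivanov (1975). The Cauchy–Schwarz step in Appendix C.4 follows Modica & Mortola (1977). Lemma B.5 is an auxiliary rounding argument in the spirit of Rothvoß (2013).

## B Supplementary Lemmas

We use two elementary facts. First, if $\|f-f'\|_\infty\le\delta$, then $B_\eta(f_i';t)\subseteq B_{\eta+2\delta}(f_i;t)$. Hence
$$\underline U_\eta(f')\ge\underline U_{\eta+2\delta}(f)-n\gamma\delta.\tag{4}$$
Second, for one player, if $y\in B_0(f;t)$ and $y'\in B_0(f;t')$, then
$$\mathrm{reg}(y';t)+\mathrm{reg}(y;t')=\langle t-t',y-y'\rangle.\tag{5}$$
The right side is therefore nonnegative. It is at least $\mu|y-y'|^2$ when $f$ is $\mu$-strongly convex.

**Lemma B.1** (From menus to prices). *Let $R=1$. Consider a nonempty menu of entries $(y_s,q_s)\in\mathcal X\times[-A,A]$, and put $V=\sup_sV_s$. There is a regular $f$ with the following property. Suppose that $0<4\eta\le\varepsilon\le1$, $V(t)\ge\varepsilon$ and $y\in B_\eta(f;t)$. Then some finitely supported random index $\sigma$ satisfies*
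$$\mathbb EV_\sigma(t)\ge V(t)-4\eta,\qquad|y-\mathbb Ey_\sigma|\le\frac{4\eta}{\varepsilon},\qquad f(y)\ge\mathbb Eq_\sigma-\frac{(2A+1)\eta}{\varepsilon}.$$

*Proof.* Add the entry $(0,0)$, and let
$$f_0(y)=\inf\{\mathbb EQ+2R\,|y-\mathbb EY|\},\tag{6}$$
where $(Y,Q)$ ranges over finitely supported random entries. This function is convex and $2$-Lipschitz, with $f_0(0)\le0$ and $f_0(y_s)\le q_s$. So $f=f_0-f_0(0)\ge f_0$ is regular and has the same responses.

Choose $(Y,Q)$ within $\eta$ of the infimum at $y$. Since $|t|\le1$,
$$V(t)-\eta\le\langle t,y\rangle-f_0(y)\le\mathbb E[\langle t,Y\rangle-Q]-|y-\mathbb EY|+\eta .$$
That is,
$$\mathbb E[V(t)-\langle t,Y\rangle+Q]+|y-\mathbb EY|\le2\eta.$$
The integrand is nonnegative, and it is at least $\varepsilon$ at the added entry. That entry therefore has probability $\alpha\le2\eta/\varepsilon\le1/2$.

Define $\sigma$ by conditioning on the other entries. This at most doubles the expectation above. It moves $\mathbb EY$ by at most $\alpha$ and $\mathbb EQ$ by at most $A\alpha$. Together with $f(y)\ge\mathbb EQ-\eta$, these facts give the three bounds. ∎

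**Lemma B.2** (Dependence on other players). *Let $\mathcal C_i$ be the set of regular one-player rules on $\mathcal X_i$. Let $\phi(y,q;t)$ be Borel in $t$, continuous in $y$, $1$-Lipschitz in $q$, and bounded when $q=0$. Using a fixed regular conditional distribution, put*
$$\Phi_\eta(h;t_{-i})=\mathbb E\Big[\min_{y\in B_\eta(h;t_i)}\phi(y,h(y);t)\,\Big|\,t_{-i}\Big].$$
*Let $b$ be bounded and Borel. Suppose that for every $t_{-i}$, some $h\in\mathcal C_i$ has $\Phi_{3\eta}(h;t_{-i})\ge b(t_{-i})$. Then some regular $f_i$ has $\mathbb E\,\Phi_\eta(f_i(\cdot;t_{-i});t_{-i})\ge\mathbb Eb-2\eta$.*

*Proof.* By the Arzelà–Ascoli theorem, $\mathcal C_i$ has a finite $\eta$-net $\{h^k\}$. As in (4), each $t_{-i}$ has an index $k$ with $\Phi_\eta(h^k;t_{-i})\ge b(t_{-i})-\eta$. Taking the least such $k$ gives a finite Borel partition of $\mathcal T_{-i}$.

Choose compact subsets of its cells with total probability at least $1-\alpha$. Choose a continuous partition of unity $(\lambda_k)$ with $\lambda_k=1$ on the $k$-th compact set. Then $f_i=\sum_k\lambda_k(t_{-i})h^k$ is regular. The omitted set costs at most $\eta$ when $\alpha$ is small. ∎

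**Lemma B.3** (Diameter of response sets). *If $h$ is continuous on $\mathcal X$, then $\int_{[-R,R]^m}\operatorname{diam}B_\eta(h;t)\,dt\le C\sqrt\eta$.*

*Proof.* The function $u(t)=\max_y(\langle t,y\rangle-h(y))$ is $R$-Lipschitz on $\mathbb R^m$. For $y,y'\in B_\eta(h;t)$ and $\tau>0$,
$$\tau(y_k-y_k')\le u(t+\tau e_k)+u(t-\tau e_k)-2u(t)+2\eta.$$
Integrate the second difference over $t_k\in[-R,R]$. What remains is two integrals of first differences over intervals of length $\tau$, which total at most $2R\tau^2$. Take $\tau=\sqrt\eta$ and sum over $k$. ∎

**Lemma B.4** (Nets). *Let $f$ be a regular one-player rule, let $0<\tau\le1$, and put $\Gamma=\{(t,y):|t|\le2R,\ y\in B_0(f;t)\}$. There are at most $C\tau^{-m}$ pairs $(t^k,y^k)\in\Gamma$ such that every $(t,y)\in\Gamma$ has an index $k$ with*
$$|y-y^k|\le\tau,\qquad \mathrm{reg}(y^k;t)+\mathrm{reg}(y;t^k)\le\tau^2/4.$$

*Proof.* Take a maximal $\tau$-separated subset of $\{t+y:(t,y)\in\Gamma\}$. If $|v+v'|\le\tau$ and $\langle v,v'\rangle\ge0$, then $|v'|\le\tau$ and $\langle v,v'\rangle\le\tau^2/4$. Apply this to $v=t-t^k$ and $v'=y-y^k$, using (5). ∎

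**Lemma B.5** (Rounding networks). *Let $\Omega=[-1,1]^m$ and $0<\eta\le1/2$. There is a family of at most $(W/\eta)^{CW}$ functions with the following property. Every convex network $f$ of size at most $W$ with $|f|\le1$ on $\Omega$ is within $\eta$ of a member, uniformly on $\Omega/2$.*

*Proof.* We start with an observation. Let $h\le1$ be convex on $\Omega$, with $h(y)\ge0$ at some $y\in\Omega/2$. Then $h(0)\ge2h(y)-h(2y)\ge-1$. By symmetry of $\Omega$, any affine $a\le h$ with $a(0)=h(0)$ is at least $-3$ on $\Omega$.

*Normalization.* Subtract from each unit a supporting affine function at $0$. Drop the units that now vanish on $\Omega$, and rescale the others. Absorb these changes into the later branches. The size does not grow, and now $z_j\ge0$, $z_j(0)=0$ and $\max_\Omega z_j=1$.

Unless $f$ is affine on $\Omega$, which is a trivial case, we have $f=a+\lambda z_N$ with $a$ affine, $|a|\le3$ and $0\le\lambda\le4$. It suffices to approximate $z_N$.

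*Rounding.* Delete every branch that never attains its unit's maximum on $\Omega/2$. By the observation, each remaining branch has $|a_{jb}|\le3$, and hence weights at most $4$.

Round the weights down to multiples of $\zeta$. Replace each $a_{jb}$ by an affine function with coefficients in $\zeta\mathbb Z$ that lies between $a_{jb}-C\zeta$ and $a_{jb}$ on $\Omega$. By induction, the new units satisfy $\tilde z_j\le z_j$ on $\Omega$.

*Error.* Fix $y\in\Omega/2$. At each unit, select a branch that is maximal at $y$, and denote its weights by $w_{jk}$. The errors $E_j=z_j(y)-\tilde z_j(y)\ge0$ satisfy $E_j\le CW\zeta+\sum_kw_{jk}E_k$. Hence $E_N\le CW\zeta\sum_j\pi_j$, where $\pi_j$ is the sum over paths from $N$ to $j$ of the products of the selected weights.

Let $\ell_j\le z_j$ be the affine function computed by the selected branches alone, and put $D_j=z_j-\ell_j\ge0$. Then $D_j\ge\sum_kw_{jk}D_k$, so $D_N\ge\pi_jD_j$ by induction. The observation, applied to $\ell_N$, gives $D_N\le4$.

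At a point $x$ with $z_j(x)=1$, we have $D_j(x)+D_j(-x)-2D_j(0)\ge1$. So $\max_\Omega D_j\ge1/2$. Therefore $\pi_j\le8$ and $E_N\le CW^2\zeta$.

Take $\zeta=c\eta/W^2$. There are $(2W)^{CW}$ network structures. Each has at most $CW$ parameters, with at most $C/\zeta$ values each. ∎

## C Omitted Proofs

### C.1 Proof of Proposition 4.1

Apply Lemma B.1 to the menu (1), and fix $t$ and $y\in B_\eta(f;t)$. By (2), the lemma applies, and its random index satisfies
$$\tfrac{\varepsilon r}{2}\,\mathbb E|\sigma-t|^2+d(t)-\mathbb Ed(\sigma)\le4\eta.\tag{7}$$
Substitute (3) and divide by $\varepsilon^2$. Since $\frac r{2\varepsilon}z^2-z\ge-\frac\varepsilon{2r}$ for all $z$, we obtain
$$\mathbb E\big[w(\sigma)-|\sigma-t|\big]\ge w(t)-\varepsilon-\frac{\varepsilon}{2r}-\frac{4\eta}{\varepsilon^2}.$$
The oscillation of $w$ is at most $10$, so $|y_s-x(s)|+|q_s-q(s)|\le C\varepsilon$. The Lipschitz property then gives $g(y_s;t)+\gamma q_s\ge w(s)-|s-t|-C\varepsilon$. Combining these inequalities with the other two bounds of Lemma B.1,
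$$g(y;t)+\gamma f(y)\ge w(t)-C(\varepsilon+\eta/\varepsilon^2)-J,\qquad J=\mathbb Eg(y_\sigma;t)-g(\mathbb Ey_\sigma;t).\tag{8}$$

**The concave case** Take $\xi=0$. Jensen's inequality gives $J\le0$, which proves part 1.

**The general case** Here $J\le\mathbb E|y_\sigma-\mathbb Ey_\sigma|$. Fix binary expansions of the coordinates,
$$y_{s,k}=-1+\sum_{j\ge1}2^{1-j}b_{jk}(s),\qquad b_{jk}(s)\in\{0,1\}.$$
Let the variables $Z_{jk}$ be independent and uniform on $[0,\zeta_j]$, where $\zeta_j=2^{-j/2}\varepsilon^3/(3m)$. Put $\xi(s)=\sum_{j,k}Z_{jk}b_{jk}(s)$, so that $0\le\xi\le\varepsilon^3$. Define
$$\Delta_{jk}(t)=\sup_{s:\,b_{jk}(s)=1}V_s(t)-\sup_{s:\,b_{jk}(s)=0}V_s(t),\qquad \pi_{jk}(t)=\min\Big\{1,\frac{4\eta}{|\Delta_{jk}(t)|}\Big\},$$
with $\sup\emptyset=-\infty$.

Every entry with the losing value of this digit falls short of $V(t)$ by at least $|\Delta_{jk}(t)|$. Since $\mathbb EV_\sigma(t)\ge V(t)-4\eta$, the digit $b_{jk}(\sigma)$ takes that value with probability at most $\pi_{jk}(t)$. Its mean absolute deviation is thus at most $2\pi_{jk}(t)$. So, simultaneously for all $y\in B_\eta(f;t)$,
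$$J\le\sum_{j,k}2^{2-j}\pi_{jk}(t).\tag{9}$$

Fix $t$ and all the variables other than $Z_{jk}$. Then $\Delta_{jk}(t)$ is either infinite or equal to $Z_{jk}$ plus a constant. Hence
$$\mathbb E_Z\,\pi_{jk}(t)\le\frac2{\zeta_j}\int_0^1\min\{1,4\eta/z\}\,dz\le\frac{8\eta\log(1/\eta)}{\zeta_j}.$$
Since $\sum_j2^{-j/2}$ converges, the right side of (9) has mean at most $C\eta\log(1/\eta)/\varepsilon^3$ for every $t$. It is jointly measurable, because the finite suprema above are continuous in $(t,Z)$. By Fubini's theorem, some value of $Z$ achieves this bound on average over the prior. Now (8) proves part 2. ∎

### C.2 Proof of Theorem 3.1

Fix a truthful mechanism with expected platform utility $U$, and let $\eta=3\delta$. By (4), it suffices to find a regular $f$ with $\underline U_\eta(f)\ge U-C\rho(\delta)$.

**Cases (a) and (b)** For each $i$ and $t_{-i}$, apply Proposition 4.1 to player $i$, the valuation $g_i$ and the conditional prior. Use tolerance $3\eta$ and $\varepsilon=\rho(\delta)$. The loss is at most $C\rho(\delta)$.

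Then apply Lemma B.2 with $\phi=g_i(y;t)+\gamma q$ and
$$b(t_{-i})=\mathbb E[g_i(x_i(t);t)+\gamma q_i(t)\mid t_{-i}]-C\rho(\delta).$$
By separability, the minimum defining $\underline U_\eta$ splits over the players. Summing over $i$ finishes these cases.

**Case (c)** Use the conjugate price $h_i(y;t_{-i})=\max_{s\in\mathcal T_i}(\langle s,y\rangle-u_i(s,t_{-i}))$, as in [PFM]. It is Borel in $t_{-i}$, convex and $1$-Lipschitz in $y$, and zero at $y=0$. By IC, $h_i(x_i(t);t_{-i})=q_i(t)$ and $x_i(t)\in B_0(h_i;t)$. Put
$$\phi_i(y,q;t)=-|y-x_i(t)|-(q_i(t)-q)_+.\tag{10}$$
For $y\in B_{3\eta}(h_i;t)$ at the price $h_i$, we have $\phi_i\ge-2\operatorname{diam}B_{3\eta}(h_i;t)$. By Lemma B.3 and the density bound, this diameter has expectation at most $C\sqrt\eta$.

Lemma B.2 now gives regular $f_i$ with $\mathbb E\min_{B_\eta(f_i;t)}\phi_i\ge-C\sqrt\eta$. The platform's loss at any profile is at most $-\sum_i\phi_i$, which proves the claim. ∎

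### C.3 Proof of Theorem 3.3

**Part 1** Fix $f\in\mathcal M$. By Lemma B.3 and Fubini's theorem, each $B_0(f_i;t)$ is almost surely a single point. The compact sets $B_\eta(f_i;t)$ decrease to it as $\eta\downarrow0$. Bounded convergence gives $\underline U_\eta(f)\to\overline U(f)$. By (4), $\mathrm{MEU}(\mathcal M^1)\ge\underline U_{2\delta}(f)-n\gamma\delta$ for every $\delta>0$. Let $\delta\downarrow0$.

**Part 2** Fix a truthful mechanism and $0<\varepsilon\le1$. By Lusin's theorem, $(x,q)$ is uniformly continuous on a compact set $S$ of probability at least $1-\varepsilon$. For each $i$ and $t_{-i}$, apply Lemma B.1 to the menu (1) with $d=0$, indexed by $\{s:(s,t_{-i})\in S\}$. If this set is empty, use the zero price.

For $t\in S$, inequality (7) at tolerance $3\eta$ gives $\mathbb E|\sigma-t_i|^2\le24\eta/(\varepsilon r)$. By uniform continuity, one small $\eta>0$ makes the quantity (10) at least $-C\varepsilon$ for all $t\in S$ and all $3\eta$-responses. Outside $S$, it is at least $-C$.

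Lemma B.2 therefore gives regular $f_i$ with $\mathbb E\min_{B_\eta(f_i;t)}\phi_i\ge-C\varepsilon$. Since $g$ is uniformly continuous, the platform's loss is at most a quantity that vanishes with $\varepsilon$. Finally, (4) transfers the bound to $\mathcal M$. ∎

### C.4 Proof of Theorem 3.2

For parts 1 and 2, let $\gamma=0$, $\mathcal X=[-1,1]^m$ and $\mathcal T=[-2,2]^m$. Subscripts denote coordinates.

In cases (a) and (b), the type is $se_1$ with $s$ uniform on $[0,1]$. The valuation will satisfy $g\le-|x_1|$, and for each $s$ it will vanish at some allocation with $x_1=0$. All such allocations are best responses to the price $2|x_1|$, so $\mathrm{OPT}=0$.

Divide $[1/4,3/4]$ into $K$ open intervals of length $1/(2K)$. By (5), the first coordinate of any best-response selection $x(s)$ is nondecreasing. If the selection loses less than $\ell$, then $\int_0^1|x_1|<\ell$, and hence
$$x_1(3/4)-x_1(1/4)\le8\ell.\tag{11}$$

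**The instance for case (a)** Let $\psi(s)=K^{-1}\sin(4\pi K(s-\frac14))$, let $\ell=1/(30K)$, and put
$$g(x;t)=-|x_1|-(1-|x_2|)-\big(|\psi(t_1)|-\psi(t_1)x_2\big).$$
Its Lipschitz constant is bounded independently of $K$.

Call an interval *crossing* if $x_2(s)$ takes a value at least $1/2$ and a value at most $-1/2$ on it. On any other interval, the last term loses at least $1/(4\pi K^2)$. So a selection that loses less than $\ell$ has at least $K/2$ crossing intervals.

**Case (a), exact responses** Let $\mu=\delta/m$ and $K=\lceil\mu^{-1/4}\rceil$. The $\mu$-strongly convex rules form a $(\delta/2)$-dense class, since we can add $\mu|x|^2/2$ to any rule.

For such a rule, (5) shows that $x(s)$ is unique and Lipschitz, with $x_1'\ge\mu(x_2')^2$ almost everywhere. Suppose that it loses less than $\ell$. Each crossing contributes at least $1/\sqrt2$ to the integral below. By (11) and the Cauchy–Schwarz inequality,
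$$\frac K{2\sqrt2}\le\int_{1/4}^{3/4}|x_2'|\sqrt{1-|x_2|}\,ds\le\sqrt{8\ell/\mu}\,\sqrt\ell.$$
This gives $K^2\sqrt\mu\le8/30$, a contradiction. So the class loses at least $\ell\ge c\delta^{1/4}$.

**Case (a), inexact responses** Let $K=\lceil2(\delta\log(1/\delta))^{-1/4}\rceil$. We show that every pricing rule has $\underline U_\delta(f)\le-\ell$.

Suppose not, and fix a measurable best-response selection. It loses less than $\ell$. By (11), there are at least $K/4$ crossing intervals $I$ across whose endpoints $x_1$ rises by at most $\beta=32\ell/K$. Note that $K^{-2}\le\beta\le2K^{-2}$.

The best-response correspondence has a closed graph and nonempty compact convex values, so its graph over a compact interval is connected. Hence each such $I$ contains a type $s^*$ with a best response $z$ satisfying $z_2=0$.

By (5), $z$ has regret at most $\beta|s-s^*|$ at each $s\in I$. Put $\alpha=\min\{1,\delta/(\beta|s-s^*|)\}$. Regret is convex, so $(1-\alpha)x(s)+\alpha z$ is a $\delta$-response. It loses at least $\alpha$ through the second term of $g$.

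The interval $I$ extends at least $1/(4K)$ on one side of $s^*$. Integrating $\alpha$ and summing over the intervals gives, for small $\delta$,
$$\frac1{30K}>\frac K4\cdot\frac\delta\beta\log\frac{\beta}{4K\delta}\ge\frac{K^3\delta}8\log\frac1{4K^3\delta}.$$
But $K^4\delta\log(1/(4K^3\delta))\to4$ as $\delta\to0$, which is a contradiction.

**A discounting operation** Let $f$ be regular, and let $\mathcal Y\subset\mathcal X$ be finite. Choose numbers $d_y\in(\delta/4,\delta/2]$ so that the values $f(y)-d_y$, for $y\in\mathcal Y$, are distinct. Define $f'$ by (6), using the compact menu formed by the graph of $f$ and the entries $(y,f(y)-d_y)$.

Since $f$ is convex and $2R$-Lipschitz, $f-\delta/2\le f'\le f$. The infimum in (6) is attained, and $|t|\le R$, so every best response to $f'$ is a mixture of best entries.

If $\mathcal Y$ meets $B_{\delta/4}(f;t)$, all the best entries are discounted ones. Their prices differ, so ties among them have probability zero, both on the line and under a density. Thus almost every such type has a unique best response to $f'$, and it lies in $\mathcal Y$.

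**Case (b)** Let $g=-|x_1|-|x_2-t_1|$, $K=\lceil\delta^{-1/3}\rceil$ and $\ell=1/(256K)$. We show that the class $\{f:\overline U(f)\le-\ell\}$ is $(\delta/2)$-dense.

Let $f$ be a regular rule outside this class, and take a selection that loses less than $\ell$. Let $\mathcal Y$ consist of its allocations at the $K+1$ interval endpoints. By (11), $x_1$ rises by at most $16\ell/K$ across at least half of the intervals. On each of these, (5) shows that the left endpoint's allocation has regret at most $8\ell/K^2\le\delta/4$.

Under $f'$, a set of types of measure at least $1/4$ therefore chooses from $\mathcal Y$. The values of $s$ within $1/(32K)$ of some $y_2$ with $y\in\mathcal Y$ have measure at most $1/8$. So $f'$ loses at least $\frac18\cdot\frac1{32K}=\ell$.

**Case (c)** Let the prior be uniform on $[-1,1]^m$, and let $g=-|x-t|$. The price $|x|^2/2$ shows that $\mathrm{OPT}=0$.

Given a regular $f$, take $\mathcal Y=\{y^k\}$ from Lemma B.4 with $\tau=\sqrt\delta$. Under $f'$, almost every type chooses one of these $C\delta^{-m/2}$ points. Balls of radius $c\sqrt\delta$ around them cover at most half of the cube. So the rules $f'$ form a $(\delta/2)$-dense class that loses at least $c\sqrt\delta/2$.

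In cases (b) and (c), part 1 follows from part 2, because $\mathrm{MEU}_\delta\le\mathrm{MEU}$.

**Priors with a density** The regular one-player rules form a compact set. So each class used in cases (a) and (b) has a finite $\delta$-dense subclass. Convolve the prior with the uniform distribution on a ball whose radius tends to zero.

The integrand of $\overline U(f)$ is upper semicontinuous in $t$. For $\eta>0$, the integrand of $\underline U_\eta(f)$ is continuous. Indeed, $B_\eta$ has a closed graph, and mixing any of its points slightly with a best response makes the regret strictly less than $\eta$.

Hence the value of the finite subclass does not rise in the limit. By Theorem 3.3(2), $\mathrm{OPT}$ is a supremum of quantities $\underline U_\eta(f)$, so it does not fall in the limit. A small radius thus preserves at least half of the gap.

**Part 3** Subscripts now denote players. Let $m=1$, $\mathcal T_i=\mathcal X_i=[0,1]$, $\gamma=0$, $\tau=\delta^2$ and
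$$g(x;t)=-|x_1-x_2|-|x_2+t_2-1|.$$
The profiles $(0,1)$ and $(\tau,0)$ each have probability $1/3$. The profiles $(0,0)$ and $(\tau,1)$ each have probability $1/6$. The mechanism $x_1=x_2=\mathbf 1[t_1\ge\tau]$, with $q_1=\tau x_1$ and $q_2=0$, is truthful and has value $-1/3$.

The $\delta$-strongly convex rules form a $\delta$-dense class. For such a rule, put $a=x_2(0,0)$ and $b=x_2(\tau,0)$. Since $x_2$ is nondecreasing in $t_2$, the second term of $g$ loses at least
$$\tfrac16(1-a)+\tfrac13a+\tfrac13(1-b)+\tfrac16b=\tfrac12-\tfrac16(b-a).$$
By (5), $|x_1(\tau,0)-x_1(0,0)|\le\tau/\delta=\delta$. So the first term loses at least $(b-a-\delta)/6$. The value is therefore at most $-1/2+\delta/6$. ∎

### C.5 Proof of Theorem 5.2

We prove the two parts with losses $C\varepsilon$ and $c\varepsilon$. Rescaling $\varepsilon$ then gives the statement.

**Upper bound** Let $R=1$, let $f$ be regular, and apply Lemma B.4 with $\tau=\sqrt\delta$. Every $y\in\mathcal X$ occurs in $\Gamma$, because $f$ has a subgradient of norm at most $2$ there. The functions $\ell_k(y)=f(y^k)+\langle t^k,y-y^k\rangle$ lie below $f$. Each $y$ has an index $k(y)$ with
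$$|y-y^{k(y)}|\le\tau,\qquad\ell_{k(y)}(y)\ge f(y)-\delta/4.$$
So MoA rules with $C\delta^{-m/2}$ pieces are $\delta$-dense. With Theorem 3.1(c), this gives the bound $O(\varepsilon^{-m})$ under a bounded density.

For part 1, take $\delta=\varepsilon^3$. By Theorem 3.1(b), we can choose a regular $f$ with $\underline U_\delta(f)\ge\mathrm{OPT}-C\varepsilon$.

A segment of length at least $\varepsilon/2$ contains at least $\varepsilon^{-1/2}/6$ points spaced $3\tau$ apart, and these points have distinct indices. Keep each $\ell_k$ independently with probability $C\sqrt\varepsilon\log(1/\varepsilon)$. There are $O(\varepsilon^{-6m})$ such segments with endpoints in a $(\delta/8)$-net of $\mathcal X$. By a union bound and Markov's inequality, some outcome keeps an index from each of them, and keeps at most $C\varepsilon^{-(3m-1)/2}\log(1/\varepsilon)$ pieces in all.

Let $f'\le f$ be the maximum of the kept pieces. Since $f-f'$ is $4$-Lipschitz, every segment of length $\varepsilon$ in $\mathcal X$ contains a point where $f-f'\le\delta$. For $\varepsilon\le r$, it follows that $f-f'\le5\varepsilon$ everywhere.

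Let $y'\in B_0(f';t)$ and $y\in B_0(f;t)$. We claim that some $z\in B_\delta(f;t)$ is within $\varepsilon$ of $y'$. If $|y-y'|\le\varepsilon$, take $z=y$. Otherwise, choose $z\in[y,y']$ within $\varepsilon$ of $y'$ with $f(z)-f'(z)\le\delta$. By concavity, $\langle t,\cdot\rangle-f'\ge\langle t,y\rangle-f(y)$ on $[y,y']$, so $z\in B_\delta(f;t)$.

The claim gives $g(y';t)+\gamma f'(y')\ge g(z;t)+\gamma f(z)-8\varepsilon$, which proves part 1.

**The instances for the lower bound** Let $\mathcal T=\mathcal X=[-2,2]^m$ and $\gamma=0$. Fix a small constant $\theta=\theta(m)$, and let $\varepsilon$ be small in terms of $\theta$. Put $\kappa=\theta\varepsilon/400$, $\nu=\varepsilon^2/10$, $D=\operatorname{diag}(\varepsilon,1,\dots,1)$ and $\|v\|_D^2=\langle Dv,v\rangle$. Define the sets of *sites*
$$P=[-1,1]^m\cap\big(\varepsilon\mathbb Z\times(\varepsilon^{3/2}\mathbb Z)^{m-2}\times\varepsilon\mathbb Z\big),\qquad P'=P\cap[-\tfrac18,\tfrac18]^m.$$
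Both have cardinality of order $\varepsilon^{-(3m-2)/2}$.

For $\beta\in\{0,1\}^{P'}$, extended by zero to $P$, let the prior be uniform on the types
$$t_p^-=p+\beta_p\nu e_m,\qquad t_p^+=t_p^-+\kappa e_1\qquad(p\in P).$$
Let $\chi$ be $\varepsilon$-periodic, with $\chi(0)=-\varepsilon/8$ and $\chi(\kappa)=\varepsilon/8$, and affine on $[0,\kappa]$ and on $[\kappa,\varepsilon]$. Set
$$g(x;t)=-|x-Dt-\chi(t_1)e_m|.$$
This function is concave in $x$, and its Lipschitz constant depends only on $m$. The allocations $x_p^\pm=Dp\pm\frac\varepsilon8e_m$ satisfy $g(x_p^\pm;t_p^\pm)\ge-\varepsilon^2$.

These allocations are implementable. Price $x_p^\pm$ so that it gives type $t$ the utility
$$\tfrac12\|t\|_D^2-\tfrac12\|t-p\|_D^2\pm\tfrac\varepsilon8(t_m-p_m-\beta_p\nu),$$
plus a common constant that ensures IR. This expression is affine in $t$, with gradient $x_p^\pm$.

At $t=t_p^\pm$, we have $\|t-p\|_D^2\le\varepsilon^3/49$. Apart from the common terms, both entries of site $p$ give the same utility, which is at least $-\varepsilon^3/98$. For another site $p'$, put $v=p-p'$. Then $\|v\|_D^2\ge\max\{\varepsilon^3,\varepsilon|v_m|\}$, so the entries of $p'$ give at most
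$$\big(-\tfrac12(\tfrac67)^2+\tfrac18+\tfrac1{80}\big)\|v\|_D^2\le-\varepsilon^3/5.$$
Letting all other types choose their best entries, we obtain $\mathrm{OPT}\ge-\varepsilon^2$.

**Most sites are nearly tied** Suppose that every $\beta$ has a network $f_\beta$ of size at most $W$ that loses at most $\theta\varepsilon$. It has best responses $y_p^\pm$ whose mean distance from $x_p^\pm$ is at most $2\theta\varepsilon$. Call $p$ *accurate* if both of its distances are at most $\varepsilon/16$. At most a $64\theta$ fraction of the sites are inaccurate.

Put $\Delta_p=y_{p,1}^+-y_{p,1}^-$, which is nonnegative by (5). Consider a row of sites that differ only in the first coordinate. It has between $1/\varepsilon$ and $3/\varepsilon$ sites.

Let $p,p'$ be consecutive accurate sites of the row. The types $t_p^+$ and $t_{p'}^-$ differ by at least $\varepsilon/2$ in the first coordinate, by at most $\nu$ in the last, and nowhere else. Their responses differ by at most $\varepsilon/2$ in the last coordinate. So (5) gives $y_{p',1}^--y_{p,1}^+\ge-\nu$.

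The first coordinates of all these responses lie in $[-2\varepsilon,2\varepsilon]$. Telescoping over the accurate sites of the row gives $\sum\Delta_p\le4\varepsilon+3\nu/\varepsilon\le5\varepsilon$.

Call an accurate site *tied* if $\Delta_p\le\varepsilon^2/\theta$. All but a $69\theta$ fraction of the sites are tied. At a tied site, (5) gives
$$\mathrm{reg}(y_p^+;t_p^-)\le\kappa\Delta_p\le\varepsilon^3/400.\tag{12}$$

**The network encodes $\beta$** For each $\omega\in\{\pm1\}^m$, some accurate site has $\omega_kp_k\ge3/4$ for all $k$, because $\theta$ is small. Comparing support functions shows that the convex hull of the responses at these sites contains $\Omega'=D[-\frac12,\frac12]^m$.

The prices of any two best responses differ by at most $C$. Also, $f_\beta$ lies above an affine function of bounded slope through any one of them. After subtracting a constant, we thus have $|f_\beta|\le C$ on $\Omega'$.

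Rescale and apply Lemma B.5. The vectors $\beta$ fall into at most $(W/\varepsilon)^{CW}$ groups, such that networks in one group differ by at most $\varepsilon^3/400$ on $\Omega'/2$. This smaller box contains the responses at all accurate sites of $P'$.

Let $\beta,\beta'$ be in one group, and let $p\in P'$ be tied for both. Suppose that $\beta_p=0$ and $\beta_p'=1$. Let $y$ be $y_p^+$ for $\beta$, and let $y'$ be $y_p^-$ for $\beta'$. Accuracy gives $y_m-y_m'\ge\varepsilon/8$.

By (12), $y$ is nearly optimal at type $p$ under $f_\beta$. The point $y'$ is optimal at type $p+\nu e_m$ under $f_{\beta'}$. Adding the two comparisons between $y$ and $y'$ gives
$$\varepsilon^3/80\le\nu(y_m-y'_m)\le3\varepsilon^3/400,$$
which is false.

So vectors in one group differ in at most $138\theta|P|\le|P'|/4$ places. By Hoeffding's inequality, a group contains at most a fraction $e^{-|P'|/8}$ of all vectors. Hence $CW\log(W/\varepsilon)\ge|P'|/8$, which proves part 2. ∎

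## D Discussions

Two gaps remain. First, the logarithm in Theorem 3.1(a) is necessary when responses are inexact. For exact responses we prove only that the exponent $1/4$ is optimal. Second, the size bounds in Theorem 5.2 differ by a factor of $\varepsilon^{-1/2}$, up to logarithms. They determine the leading term $3m/2$ of the exponent, but not the exact exponent.
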